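# Perfect Pool-Based Sampling from a Search Engine's Index: The Exact Cost over Lifts of a Corpus

Claude

*Autonomous unpublished manuscript*

## Abstract

How many queries does it take to draw a uniformly random document from a search engine, given a fixed pool of queries? The pool-based sampler of Bar-Yossef and Gurevich has a bias that no additional effort removes. Unbiased samplers have since been proposed, but their least possible cost has been unknown.

Suppose that the pool has $m$ queries, each returning at most $k$ results, and that $n$ documents are returned in all. Suppose also that document $x$ matches $d(x)$ queries and is returned by $v(x)$ of them. We show that a random-order form of the Karp–Luby rule returns an exactly uniform one of these $n$ documents, using on average

$$\frac{km}{n}+\operatorname{avg}_x\frac{d(x)v(x)-1}{v(x)+1}$$

queries. Our main result is that this cost is optimal, including its constants. For every corpus, no sampler that is exactly uniform on all corpora does better in the worst case over the *lifts* of that corpus, which are the larger corpora with the same local structure. The bound holds per sample for any fixed number of independent samples.

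In the same setting we give nearly matching upper and lower bounds for samplers that are allowed a small bias. The lower bounds concern the uniform target, and samplers that submit only pool queries and access only documents returned to them.

## 1 Introduction

An outside observer sees a search engine's index only through short lists of results. Random sampling turns these lists into statistics about the size, freshness and quality of the index. Engines ration their queries, so the number of queries per sample decides which measurements are feasible.

**The Bar-Yossef–Gurevich approach.** Following Bharat and Broder [6], Bar-Yossef and Gurevich [3] draw random queries from a pool, and discard those that have more than $k$ matches. They then reach a document $x$ with probability proportional to the number $v(x)$ of remaining queries that return it. Rejection sampling would need the weight $1/v(x)$. The content of $x$ reveals only the number $d(x)$ of queries it matches, so their sampler uses $1/d(x)$.

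Let $\mu$ and $\bar v$ be the averages of $v/d$ and of $v$ over the $n$ documents that can be reached. For the uniform target, Theorems 21 and 24 of [3] give the guarantees

$$\text{bias}=\frac{\operatorname{avg}_x|v(x)/d(x)-\mu|}{2\mu},\qquad \text{queries}=\frac{km}{n\mu},\qquad \text{fetches}=\frac{\bar v}{\mu}.$$

On the pools measured there, the bias bound is between $0.17$ and $0.4$. That paper leaves the design of much cheaper samplers as an open problem.

**Our contributions.** We determine how cheap a pool-based sampler can be if it must be accurate on every corpus. Put

$$g(x)=\frac{d(x)v(x)-1}{v(x)+1},\qquad \Phi=\frac{km}{n}+\operatorname{avg}_x g(x).$$

1. *A perfect sampler* (Theorem 4). The first-hit sampler has bias zero, query cost exactly $\Phi$, and fetch cost exactly $\bar v$. It can also use the results of overflowing queries, and then reaches every document that some pool query returns.

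2. *Exact optimality* (Theorem 6 and Corollary 7). Fix any corpus and any $s\ge1$. A sampler that produces $s$ independent uniform samples on every corpus needs $s\Phi$ queries in the worst case over the lifts of the fixed corpus. If its query cost on these lifts is bounded, it also needs $s\bar v$ fetches. The sampler may be adaptive, may cache, and may be designed for that corpus.

3. *The value of bias* (Theorems 6 and 8). Let $\Phi_\tau$ be $\Phi$ with the most expensive documents left out of the second term, up to a total $v$-weight of $\tau n$. Let $\mathrm{OPT}_\varepsilon$ be the optimal query cost over lifts for one sample, when the bias must be at most $\varepsilon$ on every corpus. For $0<\delta\le1/12$ and $0<\varepsilon<\delta^2/12$,
$$(1-7\delta)\,\Phi_{24\varepsilon/\delta}\ \le\ \mathrm{OPT}_\varepsilon\ \le\ (1+\delta)^2\,\Phi_{\delta^2\varepsilon/1100}.$$
The sampler that attains the upper bound has no prior knowledge of the corpus.

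The first item combines known ideas, which we credit in Section 2. The second and third are the main contribution.

**Why lifts?** A sampler that has one particular corpus written into its code can skip much of the work on that corpus (Section 6.2). A lift replaces every query and document by $L$ copies, and every incidence by a matching. This makes memorized names useless, while preserving $m/n$, the degree distributions, and the bias and costs displayed above.

Section 2 discusses earlier work, and Sections 3 and 4 set up the tools and the model. Section 5 presents the sampler, Section 6 the lower bounds, and Section 7 the tradeoff with bias. The longer proofs are in the appendices.

## 2 Related work

In a later paper, Bar-Yossef and Gurevich [4] estimate inverse degrees by additional queries, and obtain essentially unbiased estimators of aggregates. Zhang, Zhang and Das [14] give unbiased samplers for keyword interfaces and report large savings in queries. Dasgupta, Zhang and Das [9] use overflowing queries to sample hidden databases. Thus neither zero bias nor the use of overflowing queries is new in itself. We know of no earlier lower bound that matches the cost of a pool-based sampler, and of no earlier tradeoff between its bias and its cost.

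Our task is a form of sampling from a union of sets. Accepting an element only through the first set that contains it is the rule of Karp and Luby [11]. As we recall, the database literature uses the same device under the name *designated query*. Probing the sets at random until one contains the element is due to Karp, Luby and Madras [12]. Har-Peled and Mahabadi [10] use such probes to sample almost uniformly with logarithmic overhead, and Aumüller et al. [2] develop the subject further. Our sampler combines the first-set rule with random probing without replacement.

Lower bounds up to constant factors are known for neighboring problems. Bringmann et al. [7] prove one for estimating the volume of a union, and Chierichetti and Haddadan [8] prove one for sampling a vertex by local exploration. J. Zhang [13] obtains exact optimal costs for sampling from a known list of items with hidden weights, by raising weights that the algorithm has not read. We use that kind of argument for Proposition 5 and for the term $km/n$. It does not give the term $g$, which arises because one document lies in several result lists. Our benchmark is related to instance optimality against algorithms that know the input up to isomorphism [5]. For random lifts, see Amit and Linial [1].

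## 3 Preliminaries

Distances between distributions are total variation distances. We use three standard facts.

- **Wald's identity.** If i.i.d. trials are repeated until the first success, the expected total of a nonnegative quantity is its mean per trial divided by the success probability.
- **Order statistics.** In a uniformly random ordering of $d$ items of which $v$ are marked, the $j$-th marked item has expected position $j(d+1)/(v+1)$.
- **The maximal inequality for averages.** If $I_1,I_2,\dots$ are i.i.d. and nonnegative, then $\Pr[\sup_b (I_1+\dots+I_b)/b>\lambda]\le \mathbb E I_1/\lambda$ for every $\lambda>0$.

## 4 Formal framework

### 4.1 Search engines

We use the model of [3], in which overflow is the only reason for a matching document not to be returned. The result limit $k$ is fixed throughout.

**Definition 1 (Corpus).** A *corpus* $S$ consists of a pool $\mathcal P=\{1,\dots,m\}$, a finite set of documents with distinct addresses, and an ordered list of distinct *matches* for each query. A query *overflows* if it has more than $k$ matches.

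*Submitting* $q$ reveals whether it overflows, together with a list $\mathsf{res}(q)$ of addresses. If $q$ does not overflow, this list holds all its matches. Otherwise it holds the first $\kappa$ matches. *Fetching* $x$ reveals the set $\mathsf{queries}(x)$ of pool queries that $x$ matches.

We treat two interfaces at once. In the *narrow* interface $\kappa=0$, which is how [3] uses the engine. In the *wide* interface $\kappa=k$. Every result below holds for each of the two.

A query $q$ is a *hit* of $x$ if $x\in\mathsf{res}(q)$. The other members of $\mathsf{queries}(x)$ are its *misses*. Let $d(x)=|\mathsf{queries}(x)|$, and let $v(x)$ be the number of hits. The *reachable* documents form the set $\mathcal D_+=\{x:v(x)>0\}$. We assume that $n=|\mathcal D_+|\ge1$, and note that $n\le km$. All sums and averages over documents range over $\mathcal D_+$.

### 4.2 Samplers

**Definition 2 (Sampler).** An *$s$-sampler* is a randomized algorithm that is given $m$ and $k$, submits pool queries, fetches documents, and halts almost surely with an $s$-tuple of documents. It may fetch or output only documents that a query has returned to it.

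It has *bias at most $\varepsilon$* if, on every corpus, its output is within distance $\varepsilon$ of $s$ independent uniform elements of $\mathcal D_+$. It is *perfect* if this holds with $\varepsilon=0$. Its *query cost* and *fetch cost* on a corpus are the expected numbers of submissions and of fetches.

In the narrow interface, $\mathcal D_+$ is the set covered by the sampler of [3]. In the wide interface it is the largest set that any sampler can cover.

### 4.3 Lifts and trimmed costs

**Definition 3 (Lift).** An *$L$-lift* of $S$ has $L$ copies of each query and of each document, with arbitrary labels and addresses. For each match $x$ of a query $q$, it has a bijection between the copies of $q$ and the copies of $x$. A copy of $q$ matches its partners under these bijections, in the order inherited from $q$. The *lifted* query or fetch cost of a sampler at $S$ is the supremum of that cost over all lifts of $S$.

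For $\tau\ge0$ define

$$\Phi_\tau(S)=\frac{km}{n}+\min\Big\{\frac1n\sum_x(1-z_x)g(x)\ :\ z\in[0,1]^{\mathcal D_+},\ \frac1n\sum_x z_xv(x)\le\tau\Big\}.$$

The minimum is the value of a fractional knapsack problem, so it is continuous in $\tau$. We have $\Phi_0=\Phi$. Averaging $z$ over copies shows that $\Phi_\tau$ has the same value on $S$ and on its lifts. Finally,

$$g=d-1-\frac{d-v}{v+1},\qquad\text{so}\qquad \frac{d-1}2\le g\le d-1 .$$

## 5 The first-hit sampler

### 5.1 The procedure

We describe the sampler for a general target $\pi$ on $\mathcal D_+$. The target is given by nonnegative weights $\hat\pi$ with sum $Z>0$, and we assume that $\hat\pi(x)$ is available once $x$ has been fetched. The sampler receives a constant $C\ge\max_x\hat\pi(x)/v(x)$; any upper bound on $\hat\pi$ will do. For the uniform target, $\hat\pi=C=1$, and the variable $W$ below always equals $1$.

```
1: Function FirstHitSampler(C)
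2:   while (true) do
3:     choose q uniformly from P and i uniformly from {1,...,k}
4:     submit q; if |res(q)| < i, start a new trial
5:     x := the i-th document of res(q); fetch x
6:     W := π̂(x)/C, rounded up or down at random so as to keep its mean
7:     if W = 0, start a new trial
8:     order queries(x) uniformly at random
9:     submit the queries that precede q, in order,
         stopping as soon as W of them have returned x
10:    if fewer than W of them returned x, return x
```

Figure 1: The first-hit sampler. Each iteration is a *trial*, and each submission in line 9 is a *check*.

### 5.2 Bias and cost analysis

**Theorem 4.** *On every corpus, the output of the first-hit sampler has distribution exactly $\pi$. Its query cost is at most $Ckm/Z+\mathbb E_\pi g$, and its fetch cost is $Cn\bar v/Z$. For the uniform target these costs are exactly $\Phi(S)$ and $\bar v$.*

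*Proof.* A trial selects each pair $(q,x)$ with $x\in\mathsf{res}(q)$ with probability $1/(km)$. Fix $x$, the value of $W$, and the ordering. Since $\hat\pi(x)/C\le v(x)$ and $v(x)$ is an integer, $W\le v(x)$. Exactly $W$ of the $v(x)$ pairs containing $x$ lead to acceptance, namely those of the first $W$ hits.

A trial therefore returns $x$ with probability $\hat\pi(x)/(Ckm)$. This proves that the output has distribution $\pi$, and that the expected number of trials is $Ckm/Z$.

Suppose $W\ge1$, and let $F$ be the position of the $W$-th hit. Each of the first $W$ hits causes at most $F-1$ checks, and each later hit causes exactly $F$. The total over the pairs containing $x$ is at most $v(x)F-W$, with equality when $W=1$. The mean of this bound over orderings is

$$W\Big(\frac{v(x)(d(x)+1)}{v(x)+1}-1\Big)=Wg(x).$$

Hence a trial makes at most $\sum_x\hat\pi(x)g(x)/(Ckm)$ checks in expectation, with equality for the uniform target. It makes $n\bar v/(km)$ fetches in expectation. Wald's identity completes the proof. ∎

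### 5.3 Comparison with the biased sampler

The fetch cost improves on [3] by the factor $\mu$. The query cost loses the factor $1/\mu$ and gains an additive term smaller than the average degree. Table 1 substitutes the figures from Tables 1 and 3 of [3], using $g\le d-1$. These figures combine measurements from two engines, so the table is an illustration and not a new experiment.

| Pool | Bias bound in [3] | Queries in [3] | Queries here | Fetches in [3] | Fetches here |
|---|---|---|---|---|---|
| Single terms | 0.40 | 5407 | ≤ 401 | 255 | 5.1 |
| 3-term phrases | 0.17 | 3070 | ≤ 1167 | 256.7 | 77 |
| 5-term phrases | 0.17 | 1997 | ≤ 1213 | 82.6 | 47.1 |
| 7-term phrases | 0.20 | 3052 | ≤ 2187 | 53 | 37.1 |

Table 1: Costs in the narrow interface. The first-hit sampler has bias zero in every row.

There are also corpora on which $\Phi>km/(n\mu)$. Corollary 7 shows that, over their lifts, every perfect sampler must pay this excess.

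## 6 Lower bounds

### 6.1 A bound on a single corpus

Most of the first term of $\Phi$ can be necessary even without lifting.

**Proposition 5.** *On every corpus, every perfect 1-sampler has query cost at least $\sum_q (k-|\mathsf{res}(q)|)/(n+k)$, where the sum ranges over the non-overflowing queries.*

*Proof.* Fix such a query $q$, and append to its list $j=k-|\mathsf{res}(q)|$ new documents that match only $q$. The sampler must now output a new document with probability $j/(n+j)\ge j/(n+k)$, and it can do so only after submitting $q$. The two corpora give the same answers until $q$ is submitted. So $q$ is submitted with at least this probability on the original corpus as well. Sum over $q$. ∎

For the 5-term pool, [3] reports that $3.3\%$ of the queries overflow. With the figures used in Table 1 and $n\gg k$, the proposition gives about $1053$ queries, against our upper bound of $1213$.

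### 6.2 The exact bound

In general, $\Phi(S)$ is not a lower bound on $S$ itself. The proof of exactness in Theorem 4 works for any ordering that depends only on $x$ and its content. We may therefore store, for each document of $S$, an ordering that begins with a hit. The resulting sampler is still perfect on every corpus, and costs only $km/n+\bar v-1$ on $S$. Lifting removes this advantage.

**Theorem 6.** *Let $S$ be a corpus, let $s\ge1$, and let $A$ be an $s$-sampler with bias at most $\varepsilon$.*

*(a) If $0<\delta\le1/12$ and $12s\varepsilon<\delta^2$, the lifted query cost of $A$ at $S$ is at least $s(1-7\delta)\,\Phi_{24s\varepsilon/\delta}(S)$.*

*(b) If $\varepsilon=0$ and the lifted query cost of $A$ at $S$ is finite, its lifted fetch cost at $S$ is at least $s\bar v$.*

The proof appears in Appendix A. It compares a large random lift with slightly altered corpora.

- Planting hidden result lists forces $km/n$ submissions of queries that the sampler has not seen in any document.
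- Splitting a document into $v$ documents, each with one hit, forces the sampler to pursue every hit until it outputs the document or finds another hit.
- Giving a document one additional hit limits how many of its queries may remain unchecked when it is output.

A potential function converts the last two constraints into $g(x)/n$ checks for each $x$.

**Corollary 7.** *For every corpus $S$ and every $s\ge1$, the least lifted query cost of a perfect $s$-sampler is exactly $s\Phi(S)$. Among perfect $s$-samplers with finite lifted query cost, the least lifted fetch cost is exactly $s\bar v$. Running the first-hit sampler $s$ times attains both.*

*Proof.* Take $\varepsilon=0$ and $\delta\to0$ in Theorem 6. The upper bounds follow from Theorem 4, since lifts preserve $\Phi$ and $\bar v$. ∎

## 7 Trading bias for cost

A sampler that is allowed bias $\varepsilon$ can abandon a run that is unusually long. It does not know in advance which lengths are unusual, so we let it find out during the run.

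Let $r=\lfloor2/\varepsilon\rfloor$. A *monitor* performs $r$ consecutive runs of the uniform first-hit sampler. The procedure in Figure 2 interleaves one main run with monitors $1,2,\dots$, all independent.

```
1: Function MonitoredSampler(ε, δ)
2:   for t = 1, 2, ... do
3:     let the main run make its t-th query
4:     if the main run has finished, return its output
5:     advance each monitor b until it has finished
         or has made floor(δt / 2^b) queries in all
6:     if, for some b, more than half of monitors 1,...,b have finished,
         return any document output by a monitor
```

Figure 2: The monitored sampler. Only finitely many monitors are active at any time.

**Theorem 8.** *For $\varepsilon,\delta\in(0,1]$, the monitored sampler has bias at most $\varepsilon$. Its query cost on every corpus $S$ is at most $(1+\delta)^2\,\Phi_{\delta^2\varepsilon/1100}(S)$.*

The proof appears in Appendix B. Together with Theorem 6(a), it gives the two-sided estimate of Section 1.

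## 8 Conclusions

The bias of the pool-based sampler can be removed at a query cost of exactly $\Phi$, and no perfect sampler improves on this over the lifts of any corpus. A small bias buys only a small relative saving and the omission of a small set of expensive documents.

A substantially cheaper sampler must therefore use something that our lower bound excludes. It could use queries outside the pool, trusted information about the corpus, or short cycles in the query–document graph. It could also draw so many samples that its queries begin to repeat. The optimal cost in these settings, and for non-uniform targets, remains open.

## A Lower bounds – Proofs

Fix $S$ and $A$ as in Theorem 6. We may assume that the lifted query cost $\Lambda$ of $A$ at $S$ is finite. By caching, we may also assume that $A$ never repeats a submission or a fetch. We abbreviate $d(x),v(x),g(x)$ to $d_x,v_x,g_x$.

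### A.1 Blueprints and ideal runs

A *blueprint* has finitely many query types and document types. Each type has a positive rational frequency $\varphi$, and the query frequencies sum to $m$. Types assigned frequency zero in the constructions below are omitted.

A query type is either overflowing, with $\kappa$ ordered *slots*, or non-overflowing, with at most $k$ ordered slots. A document type has finitely many *ports*. A *hit port* points to a slot, and a *miss port* points to an overflowing query type. We require two conditions.

1. Every document type has a hit port. Two of its ports lead to the same query type only if both are hit ports pointing to the same slot.
2. For each slot of a type $t$, the sum of $\varphi(y)$ over all pairs (document type $y$, port of $y$ pointing to that slot) equals $\varphi(t)$.

Suppose that all the numbers $L\varphi$ are integers. The *random realization* of size $L$ has $L\varphi$ copies of each type, joined by the following independent choices.

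- For each slot of $t$, choose a uniform bijection between the copies of $t$ and the copies of the ports pointing to that slot. Condition 2 makes this possible.
- For each miss port of $y$ pointing to $t$, choose a uniform map from the copies of $y$ to the copies of $t$, among the maps whose fibers have size at most $\lceil\varphi(y)/\varphi(t)\rceil$.
- Label the query copies by a uniform bijection with $\{1,\dots,mL\}$. Address the document copies by a uniform injection into $\{1,\dots,kmL\}$.

A query lists the occupants of its slots first. An overflowing query then lists the documents attached to it by miss ports, followed by enough unreachable padding documents to overflow. By Condition 1, the ports of a document lead to distinct queries. The result is thus a corpus, and its reachable documents are exactly the copies of the document types.

The *base blueprint* has one type of frequency $1$ for each query of $S$ and for each $x\in\mathcal D_+$. Its slots are the positions in the lists $\mathsf{res}(q)$, and its ports are the hits and misses in $S$. Here the miss maps are bijections. Every realization therefore answers exactly as some $L$-lift of $S$ does, because the two differ only in parts of match lists that are never returned.

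Fix an integer $T$, and *abort* $A$, with no output, if it attempts submission number $T+1$. The *ideal run* on a blueprint answers $A$ as follows. Fresh labels and addresses are drawn uniformly from the unused ones.

- Submitting a label not seen before is a *probe*. The query receives type $t$ with probability $\varphi(t)/m$.
- Whenever a query of type $t$ is submitted, each of its unfilled slots receives a new document with a fresh address. The document's type $y$ and *entry port* are drawn from the pairs pointing to that slot, each with probability $\varphi(y)/\varphi(t)$.
- Fetching a document returns an unordered set of labels. It holds the label of the query that produced the document, and one fresh label for each non-entry port.
- Submitting one of these fresh labels is a *check* of that document. It selects a uniformly random non-entry port not selected before, and the query receives the type to which this port leads. For a hit port, the checked document fills the corresponding slot.

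**Lemma 9.** *Fix a blueprint and $T$. The run on its random realization and the ideal run can be coupled so that they agree, including the types of all documents seen, with probability $1-O(1/L)$. The constant depends only on the blueprint and on $T$.*

*Proof.* Reveal the realization as the run proceeds. When an unseen label is submitted, reveal its query copy. When any query is submitted, reveal the document copy, port and address in each slot. When a document is fetched, reveal the query copies at its ports and the set of their labels. The owner of an individual label is revealed only when that label is submitted.

Only $O(1)$ copies are touched in this way. Call it a *collision* if a newly revealed attachment leads to a copy already touched.

A new hit attachment is uniform among the partners not yet used, and these are all but $O(1)$ of the $L\varphi(t)$ partners. Its collision probability is thus $O(1/L)$, and the law of its type and port is within $O(1/L)$ of the ideal law. For a miss map, the unfetched document copies are exchangeable, and only $O(1)$ of them are mapped to touched queries. Its collision probability is again $O(1/L)$. A probe finds a uniform untouched query copy, whose type law is within $O(1/L)$ of the ideal one.

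Until the first collision, new labels and addresses are uniform among the unused ones. The assignment of a document's unsubmitted labels to its unchecked ports is uniform as well. Summing the errors over the $O(1)$ steps proves the lemma. ∎

### A.2 The price of checking

Consider the ideal run on the base blueprint, which we call the *base run*. A document is *confirmed* if one of its checks selected a hit port. It is *taken* if it is output and is not confirmed.

Each of the following symbols denotes an expected count in the base run, divided by $s$. Documents are counted without repetition.

| Symbol | What is counted |
|---|---|
| $b$ | probes |
| $c_x$ | checks of documents of type $x$ |
| $h_x$ | confirmed documents of type $x$ |
| $a_x$ | taken documents of type $x$ |
| $e_x$ | unchecked miss ports on taken documents of type $x$ |
| $f$ | fetches |
| $u$ | documents output without being fetched |

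Every submission is a probe or a check. Lemma 9 therefore gives

$$s\Big(b+\sum_xc_x\Big)\le\Lambda+O(1/L).\tag{1}$$

By Markov's inequality and Lemma 9, the base run aborts with probability $\alpha\le\Lambda/T+O(1/L)$.

**Lemma 10.** *For every $x$, we have $v_xc_x\ge d_x(h_x+a_x)-v_xa_x-e_x$.*

*Proof.* Write $d=d_x$ and $v=v_x$. Give a document of type $x$ potential $d$ if it is confirmed. Otherwise its potential is the number $j$ of checks it has received.

The next check of an unconfirmed document selects a hit port with probability $(v-1)/(d-1-j)$. Its expected increase in potential is therefore

$$1+\frac{v-1}{d-1-j}\,(d-j-1)=v.$$

Checks of confirmed documents change nothing. There are at most $T$ checks, so the expected final potential is at most $svc_x$.

A taken document with $e$ unchecked miss ports has potential $d-v-e$. The expected final potential is thus at least $s\,(dh_x+(d-v)a_x-e_x)$. ∎

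### A.3 Constraints imposed by other corpora

For a vector $\theta$ of nonnegative numbers indexed by $\mathcal D_+$, put $\|\theta\|=\frac1n\sum_x\theta_xv_x$. Fix a rational $\delta\in(0,1/12]$. Call $\theta$ *admissible* if it is rational, $\max_x\theta_x\le\delta/s$, and $\|\theta\|\le\delta/s$.

**Lemma 11.** *Fix $\varepsilon'>\varepsilon$ and a finite set of admissible vectors. There is a $T$ such that, for infinitely many $L$, the following hold for every $\theta$ in the set:*

$$b\ge\Big(1-\delta-\frac{\varepsilon'}{\delta}\Big)\frac{km}{n},\tag{2}$$

$$\sum_x\theta_x(h_x+a_x)\ge(1-\delta)\|\theta\|-\varepsilon',\tag{3}$$

$$\sum_x\frac{\theta_xv_x}{d_x}\,a_x\le\frac1n\sum_x\frac{\theta_xv_x}{d_x}+\varepsilon',\tag{4}$$

$$\sum_x\frac{\theta_x}{d_x}(e_x-\delta c_x)\le\frac{1+\delta}{n}\sum_x\frac{\theta_xv_x}{d_x}\cdot\frac{d_x-v_x}{v_x+1}+\varepsilon',\tag{5}$$

$$u\le\delta f+\delta+\frac{s\varepsilon'}{\delta}.\tag{6}$$

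*Proof.* Choose $T$ with $\Lambda/T\le(\varepsilon'-\varepsilon)/4$. We construct finitely many blueprints, none depending on $L$. We then take $L$ to be a sufficiently large multiple of all their denominators.

Suppose that some document types of a blueprint are declared *special*, and that they carry a share $\rho$ of the total document frequency. In every realization, a uniform reachable document is special with probability $\rho$. The bias guarantee and Lemma 9 show that the ideal run satisfies

$$\Pr[\text{abort, or some output is special}]\ge1-(1-\rho)^s-\varepsilon-O(1/L),\tag{7}$$

$$\tfrac1s\,\mathbb E[\text{number of special outputs}]\le\rho+\varepsilon+O(1/L).\tag{8}$$

We also use the following estimate. If $\rho\ge\lambda/(1+\lambda)$ and $0\le s\lambda\le\delta$, then

$$1-(1-\rho)^s\ge1-\frac1{1+s\lambda}\ge(1-\delta)s\lambda.\tag{9}$$

**Planting: proof of (2).** Let $\omega=\delta n/(skm)$, and multiply all base frequencies by $1-\omega$. Add a non-overflowing query type with $k$ slots and frequency $\omega m$. Fill each slot with its own special one-port document type, also of frequency $\omega m$. Then

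$$\rho=\frac{\omega km}{\omega km+(1-\omega)n}\ge\frac{\delta/s}{1+\delta/s}.$$

The ideal run follows the base run until a probe receives the new type, which happens independently with probability $\omega$ at each probe. The left side of (7) is thus at most $\alpha+\omega sb$. By (9), $\omega sb\ge(1-\delta)\delta-\varepsilon'$, which is (2).

**Splitting: proof of (3).** Reduce the frequency of each type $x$ to $1-\theta_x$. For each hit port $p$ of $x$, add a special type $(x,p)$ of frequency $\theta_x$. It keeps $p$ and the miss ports of $x$. Its other $v_x-1$ hit ports become miss ports, pointing to distinct *auxiliary* overflowing query types.

To make room for these, multiply all frequencies so far by $1-\eta$, for a small rational $\eta>0$. Create $\max_xv_x$ auxiliary types with total frequency $\eta m$, and fill their slots with new one-port document types. Both blueprint conditions hold. As $\eta\to0$,

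$$\rho\longrightarrow\frac{\sum_x\theta_xv_x}{n+\sum_x\theta_x(v_x-1)}\ge\frac{\|\theta\|}{1+\|\theta\|}.$$

Take the base run and independently mark each document of type $x$ with probability $\theta_x$. Marked documents play the role of special ones. The two ideal runs agree until either a probe receives an auxiliary type or a marked document is confirmed. If they agree to the end and a special document is output, then a marked document is taken. The left side of (7) is therefore at most

$$\alpha+\eta T+s\sum_x\theta_x(h_x+a_x).$$

Fix $\eta$ small enough, apply (9) with $\lambda=\|\theta\|$, and divide by $s$. This gives (3).

**No alteration: proof of (4).** Give each output of type $x$ the weight $\theta_xv_x/d_x\in[0,1]$. Apply the bias guarantee and Lemma 9 to the mean weight of the $s$ outputs in the base run.

**Adding a hit: proof of (5).** For each hit port $p$ and miss port $p'$ of $x$, add a special type in which $p'$ is replaced by a second copy of $p$. Give it frequency $\theta_x/(d_x(v_x+1))$. Reduce the frequency of $x$ to $1-\theta_x(d_x-v_x)/d_x$.

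For a fixed $p'$, the $v_x$ new types together have $v_x+1$ ports pointing to each slot occupied by $x$. They contribute $\theta_x/d_x$ to that slot, so Condition 2 holds. The total document frequency is at least $n(1-\delta/2)\ge n/(1+\delta)$. Hence $\rho$ is at most the first term on the right of (5).

In the base run, independently give each document of type $x$ at most one *trap*. The trap lies on any given miss port with probability $\theta_x/d_x$, and represents the replaced port. The two ideal runs agree unless a check selects a trapped port.

Condition on the base run. Let $J(Y)$ be the number of checks of document $Y$, and let $e(X)$ be the number of unchecked miss ports of a taken document $X$. Subscripts $X$ and $Y$ refer to the types of these documents. The probability that $X$ has a trap and that no trap anywhere is selected is at least

$$\frac{\theta_Xe(X)}{d_X}\Big(1-\sum_Y\frac{\theta_YJ(Y)}{d_Y}\Big).$$

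At most $s$ documents are taken, so $\sum_X\theta_Xe(X)/d_X\le\delta$. Summing over $X$ and taking expectations, the left side of (8) is at least the left side of (5). This proves (5).

**Multiplying the hits: proof of (6).** Let $\omega=\delta/s$ and $\ell=\lceil2/\delta\rceil$. Reduce every document frequency to $1-\omega$. For each $x$, add a special type of frequency $\omega/\ell$ that has $\ell$ copies of each hit port of $x$ and no miss ports. Both conditions hold, and $\rho\le\omega/(\ell(1-\omega))\le\delta\omega$.

Mark each document of the base run independently with probability $\omega$. The two ideal runs agree until a marked document is fetched. Given a base run with $F$ fetches, an unfetched output is marked, with no marked document fetched, with probability at least $\omega(1-\omega F)$. There are at most $s$ outputs, so the left side of (8) is at least $\omega u-\omega^2sf=\omega(u-\delta f)$. Dividing (8) by $\omega$ gives (6). ∎

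### A.4 Combining the constraints

**Theorem 6 (restated).** *Let $A$ be an $s$-sampler with bias at most $\varepsilon$. (a) If $0<\delta\le1/12$ and $12s\varepsilon<\delta^2$, its lifted query cost at $S$ is at least $s(1-7\delta)\Phi_{24s\varepsilon/\delta}(S)$. (b) If $\varepsilon=0$ and its lifted query cost at $S$ is finite, its lifted fetch cost at $S$ is at least $s\bar v$.*

*Proof.* By continuity we may assume that $\delta$ is rational. Take any $\varepsilon'>\varepsilon$ with $12s\varepsilon'\le\delta^2$. For $\Gamma\subseteq\mathcal D_+$, define the admissible vector

$$\theta^\Gamma=\frac{\delta}{s\max\{1,\|\mathbf 1_\Gamma\|\}}\,\mathbf 1_\Gamma .$$

Apply Lemma 11 to these finitely many vectors, and fix one of the resulting values of $L$.

*Part (a).* Let $\theta$ be one of these vectors, supported on documents with $d_x\ge2$. Multiply Lemma 10 by $\theta_x/d_x$, sum over $x$, and apply (3), (4) and (5). We obtain

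$$\sum_x\frac{\theta_x}{d_x}(v_x+\delta)c_x\ \ge\ \frac1n\sum_x\frac{\theta_xv_x}{d_x}\Big[(1-\delta)d_x-1-(1+\delta)\frac{d_x-v_x}{v_x+1}\Big]-3\varepsilon'.$$

The bracket equals $g_x-\delta\big(d_x+\frac{d_x-v_x}{v_x+1}\big)$. For $d_x\ge2$ we have $d_x\le4g_x$ and $\frac{d_x-v_x}{v_x+1}\le g_x$, so the bracket is at least $(1-5\delta)g_x$. Since $v_x+\delta\le(1+\delta)v_x$ and $(1-5\delta)/(1+\delta)\ge1-6\delta$, it follows that

$$\sum_x\frac{\theta_xv_x}{d_x}\Big((1-6\delta)\frac{g_x}{n}-c_x\Big)\le3\varepsilon'.\tag{10}$$

For $d_x\ge2$, define the shortfall $y_x=1-6\delta-nc_x/g_x$. Let $\Gamma$ be the set of such $x$ with $y_x>\delta$. Take $\theta=\theta^\Gamma$ in (10), and use $g_x/d_x\ge1/4$:

$$\frac1n\sum_{x\in\Gamma}\theta^\Gamma_xv_xy_x\le12\varepsilon'.$$

If $\|\mathbf 1_\Gamma\|>1$, the left side would exceed $\delta^2/s\ge12\varepsilon'$. Hence $\theta^\Gamma_x=\delta/s$ on $\Gamma$.

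Put $z_x=y_x/(1-6\delta)$ on $\Gamma$, and $z_x=0$ elsewhere. Then $z\in[0,1]^{\mathcal D_+}$, and $z_x\le2y_x$ on $\Gamma$. Consequently,

$$\frac1n\sum_xz_xv_x\le\frac{24s\varepsilon'}{\delta}.$$

On $\Gamma$ we have $nc_x=(1-6\delta)(1-z_x)g_x$. Outside $\Gamma$ we have $nc_x\ge(1-7\delta)g_x$; this includes the case $d_x=1$, where $g_x=0$. Inequality (2) gives $b\ge(1-2\delta)km/n$. Together, these yield

$$b+\sum_xc_x\ge(1-7\delta)\,\Phi_{24s\varepsilon'/\delta}(S).$$

Substitute this in (1), let $L\to\infty$, and then let $\varepsilon'\downarrow\varepsilon$.

*Part (b).* Every confirmed document is fetched, and so is every taken document not counted by $u$. Hence $f\ge\sum_x(h_x+a_x)-u$.

The vector $\theta^{\mathcal D_+}$ has all entries equal to $\delta/(s\bar v)$. Applying (3) to it, and using (6), we get

$$(1+\delta)f\ge(1-\delta)\bar v-\delta-\frac{s\varepsilon'(\bar v+1)}{\delta}.$$

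The truncated run makes at most $kT$ fetches. By Lemma 9, the lifted fetch cost is therefore at least $sf-O(1/L)$. Let $L\to\infty$, then $\varepsilon'\to0$, and finally $\delta\to0$. ∎

## B Trading bias for cost – Proofs

**Theorem 8 (restated).** *For $\varepsilon,\delta\in(0,1]$, the monitored sampler has bias at most $\varepsilon$. Its query cost on every corpus $S$ is at most $(1+\delta)^2\Phi_{\delta^2\varepsilon/1100}(S)$.*

*Proof.* Imagine all runs continued to completion, and measure the length of a run by its number of queries. Let $X_0$ be the length of the main run.

**Bias.** Let $I_b$ indicate that all $r$ runs of monitor $b$ are shorter than $X_0$. By exchangeability, $\mathbb EI_b\le1/(r+1)$. Given $X_0$, the variables $I_b$ are i.i.d.

Suppose that line 6 returns at time $t$. Then $t<X_0$, and every finished monitor has made at most $t$ queries. So $I_1+\dots+I_b>b/2$ for some $b$. By the maximal inequality, applied conditionally on $X_0$, this has probability at most $2/(r+1)\le\varepsilon$. In all other cases the output is that of the main run, which is uniform by Theorem 4.

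**Cost.** Put $\tau=\delta^2\varepsilon/1100$ and $\Psi=\Phi_\tau(S)\ge1$. Let $z$ attain the minimum in the definition of $\Phi_\tau$. For the analysis only, call a trial that reaches $x$ *heavy* with probability $z_x$, independently. Call a query *light* unless it is a check in a heavy trial.

The computation in Theorem 4 shows that a run makes $\Psi$ light queries in expectation. It also shows that the expected number of heavy trials in a run is $\frac1n\sum_xz_xv(x)\le\tau$.

Call a monitor *slow* if it needs more than $H=128r\Psi$ queries. A slow monitor either contains a heavy trial or makes more than $H$ light queries. This has probability at most $r\tau+1/128\le1/64$.

Let $B$ be the least $b$ such that more than half of monitors $1,\dots,b$ are not slow. Then

$$\Pr[B>b]\le2^b\,64^{-b/2}=4^{-b},\qquad\text{so}\qquad\mathbb E\,2^B\le\sum_{b\ge1}2^b4^{1-b}=4 .$$

By time $t^*=\lceil2^BH/\delta\rceil$, every monitor $b\le B$ that is not slow has finished, and the sampler has stopped. Since $r\le2/\varepsilon$,

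$$\mathbb Et^*\le\frac{4H}{\delta}+1\le\frac{1025\,\Psi}{\varepsilon\delta}.$$

If the main run contains no heavy trial, all its queries are light. Otherwise it is allowed at most $t^*$ queries, and $t^*$ is independent of the main run. The expected number of queries that it actually makes is thus at most

$$\Psi+\tau\,\mathbb Et^*\le(1+\delta)\Psi .$$

When the main run has made $t$ queries, the monitors together have made at most $\sum_b\delta t/2^b=\delta t$. The total query cost is therefore at most $(1+\delta)^2\Psi$. ∎
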